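\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\prox}{prox}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\R}{\mathbb R}

\title{The Slowest Decay of the Ergodic KKT Residual of ADMM\\ on a Fixed Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Karush--Kuhn--Tucker (KKT) residual at the equal-weight ergodic average
of ADMM is known to be $\Omega(K^{-1/2})$ at a prescribed horizon $K$, on a
problem that depends on $K$. We remove this dependence and determine exactly
which lower bounds can hold at all iterations on a single finite-dimensional
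problem with bounded iterates. For a nonincreasing sequence $b_k\geq0$, some
problem has ergodic KKT residual at least $b_k/\sqrt k$ for every $k$ if and
only if $\sum_k b_k/(k\log k)<\infty$. In particular, the lower bound
$k^{-1/2}(\log\log k)^{-\alpha}$ is possible for $\alpha>1$ and impossible
for $\alpha=1$. The characterization holds for every penalty parameter and
every step length in $[1,(1+\sqrt5)/2)$, and the hard problems are consensus
problems in $\R^8$.
\end{abstract}

\section{Introduction}
Let $f$ and $g$ be proper closed convex functions on finite-dimensional
Euclidean spaces $\mathcal Y$ and $\mathcal Z$. Let $B_1$ and $B_2$ be linear
maps from these spaces into a third such space $\mathcal X$, and let
$c\in\mathcal X$. This paper concerns the problem
\begin{equation}
\label{eq:model}
    \min_{y\in\mathcal Y,\,z\in\mathcal Z}
    \left\{ f(y)+g(z) \;\middle|\; B_1y+B_2z=c \right\},
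\end{equation}
whose augmented Lagrangian with penalty $\sigma>0$ is
\[
    \mathcal L_\sigma(y,z;x)
    :=f(y)+g(z)+\ip{x}{B_1y+B_2z-c}+\frac{\sigma}{2}\norm{B_1y+B_2z-c}^2.
\]
A triple $w=(y,z,x)$ is a KKT point if $-B_1^*x\in\partial f(y)$,
$-B_2^*x\in\partial g(z)$ and $B_1y+B_2z=c$. The KKT points are the zeros of
the KKT residual
\begin{equation}
\label{eq:residual}
    \mathcal R(w):=
    \begin{pmatrix}
        y-\prox_f(y-B_1^*x)\\
        z-\prox_g(z-B_2^*x)\\
        c-B_1y-B_2z
    \end{pmatrix}.
\end{equation}
All problems below are assumed to have a KKT point $w^\star$.

The alternating direction method of multipliers (ADMM) \cite{GM75,GM76} with
step length $\tau\in(0,(1+\sqrt5)/2)$ computes, for $k\geq1$,
\begin{equation}
\label{eq:admm}
\left\{
\begin{aligned}
    y^{k}&\in\operatorname*{argmin}_{y}\mathcal L_\sigma(y,z^{k-1};x^{k-1}),\\
    z^{k}&\in\operatorname*{argmin}_{z}\mathcal L_\sigma(y^{k},z;x^{k-1}),\\
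    x^{k}&=x^{k-1}+\tau\sigma(B_1y^{k}+B_2z^{k}-c).
\end{aligned}
\right.
\end{equation}
We write
\[
    w^k:=(y^k,z^k,x^k),\qquad
    w_a^k:=\frac1k\sum_{i=1}^kw^i,\qquad
    R_0:=\norm{w^0-w^\star}.
\]

The worst-case behavior of these sequences has been studied extensively. For
$\tau=1$, Monteiro and Svaiter \cite{MS13} obtained an ergodic $O(k^{-1})$
bound for a KKT system relaxed by $\varepsilon$-subdifferentials, which gives
an $O(k^{-1/2})$ bound for \eqref{eq:residual}. Davis and Yin \cite{DY16}
proved that the objective error and the infeasibility are $O(k^{-1})$ at the
average and $o(k^{-1/2})$ at the last iterate. Their infinite-dimensional
examples show that the last-iterate exponent for the infeasibility is sharp.
Cui et al.\ \cite{CLST16} proved an $o(k^{-1/2})$ KKT residual bound for the
best iterate, for all the step lengths above. In related settings, Luner and
Grimmer \cite{LG24} showed that averaging worsens the finite-horizon
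guarantees of gradient descent with standard step sizes, and Bauschke and Tung
\cite{BT26} showed that averages of firmly nonexpansive iterates can fail to
converge strongly in Hilbert space.

The work closest to ours is that of Chen, Sun, Yuan, Zhang, and Zhao
\cite[Theorem~1]{CSYZZ26}. For $\sigma=\tau=1$ and each square $K\geq256$,
they found a consensus problem in $\R^3$ on which
\begin{equation}
\label{eq:known}
    \norm{\mathcal R(w^K)}\geq\frac{R_0}{4\sqrt{2K}},
    \qquad
    \norm{\mathcal R(w_a^K)}\geq\frac{R_0}{8\sqrt{2K}}.
\end{equation}
This excludes an ergodic $O(R_0/K)$ bound with a universal constant. Their
problem changes with $K$, however, and they note that the theorem does not
provide one finite-dimensional problem that is hard at all iterations
\cite[Remark~1]{CSYZZ26}. In fact, \eqref{eq:known} leaves open the
possibility that every problem has an $O(k^{-1})$ ergodic KKT residual with
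its own constant. This raises the question of how slowly
$\norm{\mathcal R(w_a^k)}$ can decay when the problem is fixed.

We answer this question with a necessary and sufficient condition. Partition
the positive integers into the blocks
\[
    I_0:=\{1,2,3\},\qquad
    I_n:=\bigl\{k\ \big|\ 2^{2^n}\leq k<2^{2^{n+1}}\bigr\}\quad(n\geq1),
\]
and, for a nonnegative sequence $\rho=(\rho_k)_{k\geq1}$, set
\begin{equation}
\label{eq:star}
    \norm{\rho}_*:=\sum_{n\geq0}\ \max_{k\in I_n}\sqrt k\,\rho_k .
\end{equation}
Let $\sigma>0$ and $1\leq\tau<(1+\sqrt5)/2$. Whenever $\norm{\rho}_*<\infty$,
we construct one consensus problem in $\R^8$ with
\begin{equation}
\label{eq:intro-result}
    R_0\leq C\norm{\rho}_*
    \qquad\text{and}\qquad
    \norm{\mathcal R(w_a^k)}\geq\rho_k\quad\text{for all }k\geq1,
\end{equation}
where $C$ depends only on $\sigma$. Conversely, the ergodic KKT residuals of
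every bounded ADMM sequence have finite $\norm{\cdot}_*$. Up to the constant
and the dimension, the ergodic bound in \eqref{eq:known} is the case of
\eqref{eq:intro-result} in which $\rho$ has one nonzero term. Another choice
of $\rho$ gives a fixed problem with
\[
    \norm{\mathcal R(w_a^k)}\geq\frac{1}{\sqrt k\,(\log\log (k+2))^{\alpha}}
    \qquad\text{for all }k\geq1
\]
for any $\alpha>1$, and the converse shows that $\alpha=1$ cannot occur.

Section~2 builds the hard problem and proves \eqref{eq:intro-result}.
Section~3 proves the converse, states the resulting characterization, and
gives an explicit planar example. Section~4 contains concluding remarks.

\section{A lower bound for the ergodic KKT residual at all iterations}

Throughout this section, $\sigma>0$ and $\tau\in[1,(1+\sqrt5)/2)$ are fixed.
We prescribe a polygonal path in $\R^3$ and then use a fourth coordinate,
which vanishes along the path, to create a large residual at each of its
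averages. These data form a monotone set, from which we obtain a convex
problem.

\subsection{A horizon-free instance}

The instance depends on a positive sequence $(\ell_n)_{n\geq1}$ such that
\begin{equation}
\label{eq:ell}
    \sum_{n\geq1}\ell_n<\infty,\qquad
    \frac12\leq\frac{\ell_{n+1}}{\ell_n}\leq2.
\end{equation}

\paragraph{Time scales.}
Let $\kappa:=6/5$, $S_0:=0$ and $S_n:=\lceil S^{\kappa^n}\rceil$ for
$n\geq1$. Because $1+\kappa^3<2\kappa^2$ and $\kappa^3<2<\kappa^4$, we can fix
an absolute constant $S$ so large that, for all $n\geq1$,
\begin{equation}
\label{eq:scales}
    S_{n+1}\geq2^{10}S_n,\qquad
    S_nS_{n+3}\leq S_{n+2}^2,\qquad
    2^{32}S_{n+3}\leq S_n^2\leq S_{n+4}.
\end{equation}
The $n$th phase and its speed are
\[
    J_n:=\{S_{n-1}+1,\ldots,S_n\},\qquad r_n:=\ell_n/S_n .
\]
By \eqref{eq:ell} and \eqref{eq:scales}, we have $r_{n+1}\leq2^{-9}r_n$ and
$\ell_nS_n\leq2^{-9}\ell_{n+1}S_{n+1}$.

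\paragraph{The path.}
Let
\[
    e_1:=\tfrac1{\sqrt2}(1,1,0),\qquad
    e_2:=\tfrac1{\sqrt2}(0,1,1),\qquad
    e_3:=\tfrac1{\sqrt2}(1,0,1).
\]
These unit vectors have pairwise inner products $1/2$. The vectors
$e_1^*,e_2^*,e_3^*$ of the dual basis have norm $\sqrt{3/2}$. Extend both
families to all indices with period three, and write $p[m]:=\ip{e_m^*}{p}$.
Then, for every $n$,
\begin{equation}
\label{eq:pairing}
    \ip{s}{p}=\sum_{m=n-2}^{n}\ip{s}{e_m}\,p[m]\qquad(s,p\in\R^3).
\end{equation}
Define the steps, the path and its averages by
\[
    s^j:=r_ne_n\quad(j\in J_n),\qquad
    p^i:=\sum_{j>i}s^j\quad(i\geq0),\qquad
    \bar p^k:=\frac1k\sum_{i=1}^kp^i .
\]
Thus $p^{i-1}=p^i+s^i$, $p^i\to0$ and $\norm{p^0}\leq\sum_n\ell_n$. Each
coordinate $s^j[m]$ equals either $0$ or $\norm{s^j}$. From
$\bar p^k=\sum_j\min\{1,(j-1)/k\}\,s^j$ we obtain
\begin{align}
    p^i-\bar p^k
    &=\sum_{i<j\leq k}\Bigl(1-\frac{j-1}{k}\Bigr)s^j
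      -\sum_{j\leq i}\min\Bigl\{1,\frac{j-1}{k}\Bigr\}s^j,
      \label{eq:difference}\\
    \bar p^k-\bar p^{k+1}
    &=\frac1{k(k+1)}\sum_{j\leq k+1}(j-1)s^j.
      \label{eq:increment}
\end{align}
Summing arithmetic progressions and using \eqref{eq:scales} gives, for
$m\geq1$ and $k\geq S_m$,
\begin{equation}
\label{eq:sums}
    \sum_{j\leq S_m}(j-1)\norm{s^j}\leq\ell_mS_m,\qquad
    \sum_{j\in J_m}(j-1)r_m\geq\frac{\ell_mS_m}{3},\qquad
    \sum_{j\in J_m}\Bigl(1-\frac{j-1}k\Bigr)r_m\geq\frac{\ell_m}{3}.
\end{equation}

\paragraph{Data at the averages.}
For $n\geq4$ and $k\in J_n$, set
\begin{equation}
\label{eq:lambda}
    \gamma_k:=2^{-7}\,\frac{\ell_nS_n}{k^2},\qquad
    \lambda^k:=r_{n-2}e_{n-2}^*+r_{n-1}e_{n-1}^*+(r_n+\gamma_k)e_n^* .
\end{equation}
For $j,k>S_3$, also set
\[
    \omega_j:=
    \begin{cases}
        2^{-7}\ell_nj^{-3/2}, & 2S_{n-1}\leq j<S_n\text{ for some }n,\\
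        0, & \text{otherwise},
    \end{cases}
    \qquad
    h_k:=\sum_{j\geq k}\omega_j .
\]

\begin{lemma}
\label{lem:sizes}
For $n\geq4$, $k\in J_n$ and every $m$,
\[
    2^{-11}\frac{\ell_n}{\sqrt k}\leq h_k\leq2^{-4}\frac{\ell_n}{\sqrt k},
    \qquad
    0\leq\ip{\lambda^k}{e_m}\leq\frac{r_{n-3}}4,
    \qquad
    \norm{\lambda^k}\leq\frac{h_k}4 .
\]
\end{lemma}

\begin{proof}
We use $\sum_{j\geq t}j^{-3/2}\leq3t^{-1/2}$ for integers $t\geq1$. The phases
$n$ and $n+1$ together contribute at most $6\cdot2^{-7}\ell_n/\sqrt k$ to
$h_k$. For $q\geq2$, phase $n+q$ contributes at most
$3\cdot2^q32^{1-q}\cdot2^{-7}\ell_n/\sqrt k$. These bounds add up to less than
$2^{-4}\ell_n/\sqrt k$.

The indices with $\omega_j=0$ lie in the intervals $[S_m,2S_m)$. At most one
of these intervals meets $[k,4k)$, and the intersection contains at most $2k$
integers. So at least $k$ integers $j\in[k,4k)$ have $\omega_j>0$. They belong
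to $J_n\cup J_{n+1}$, and therefore
\[
    h_k\geq k\cdot2^{-7}\,\frac{\ell_n}{2}\,(4k)^{-3/2}
    =2^{-11}\frac{\ell_n}{\sqrt k}.
\]

By \eqref{eq:scales},
$\gamma_k\leq2^{-7}\ell_nS_n/S_{n-1}^2\leq2^{-7}\ell_n/S_{n-3}\leq r_{n-3}/16$.
This proves the second assertion. It follows that
\[
    \norm{\lambda^k}\leq3\sqrt{\frac32}\,\frac{r_{n-3}}4\leq r_{n-3}
    \leq\frac{8\ell_n}{2^{16}\sqrt{S_n}}\leq\frac{h_k}4 . \qedhere
\]
\end{proof}

Let $\mathcal M\subset\R^4\times\R^4$ be the bounded set consisting of $(0,0)$
and the pairs
\begin{equation}
\label{eq:pairs}
    \bigl((p^i,0),(s^i,0)\bigr)\quad(i\geq1),
    \qquad
    \bigl((\bar p^k,-h_k),(\lambda^k,h_k)\bigr)\quad(k>S_3).
\end{equation}
We call these path pairs and average pairs, respectively.

\begin{lemma}
\label{lem:monotone}
The set $\mathcal M$ is monotone: $\ip{v-v'}{s-s'}\geq0$ for all
$(v,s),(v',s')\in\mathcal M$.
\end{lemma}

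\begin{proof}
The pair $(0,0)$ is a limit of path pairs, so only the pairs in
\eqref{eq:pairs} need to be compared.

\paragraph{Two path pairs.}
For each $m$, both $p^i[m]$ and $\ip{s^i}{e_m}$ are nonincreasing in $i$. For
the latter, note that $r_n/2\leq\ip{s^i}{e_m}\leq r_n$ on $J_n$. The required
inequality follows from \eqref{eq:pairing}.

\paragraph{Two average pairs.}
For $j>S_3$, put
\[
    \alpha_{j,m}:=\ip{\lambda^j-\lambda^{j+1}}{e_m},\qquad
    \beta_{j,m}:=(\bar p^j-\bar p^{j+1})[m].
\]
By \eqref{eq:increment}, $\beta_{j,m}\geq0$. We also have
$\alpha_{j,m}\geq0$. Indeed, within a phase only $\gamma_j$ changes, and it
decreases. On entering $J_n$, the coefficient of $e_{n-2}^*$ is unchanged,
that of $e_{n-1}^*$ drops to $r_{n-1}$, and that of $e_n^*=e_{n-3}^*$ drops
from $r_{n-3}$ to at most $r_{n-3}/4$.

If $2S_{n-1}\leq j<S_n$, then
\[
    \alpha_{j,n}=\gamma_j-\gamma_{j+1}\geq2^{-7}\frac{\ell_nS_n}{j^3},
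    \qquad
    \beta_{j,n}\geq\frac{r_n}{j(j+1)}\sum_{l=S_{n-1}}^{j}l\geq\frac38r_n,
\]
so $\alpha_{j,n}\beta_{j,n}\geq3\omega_j^2$. Hence
$\sqrt3\,\omega_j\leq\sum_{m=1}^3(\alpha_{j,m}\beta_{j,m})^{1/2}$ for every
$j>S_3$. Sum over $k\leq j<k'$ and apply the Cauchy--Schwarz inequality, first
in $j$ and then in $m$:
\[
    \sqrt3\,(h_k-h_{k'})
    \leq\sum_{m=1}^3
      \Bigl(\ip{\lambda^k-\lambda^{k'}}{e_m}\,(\bar p^k-\bar p^{k'})[m]\Bigr)^{1/2}
    \leq\sqrt3\,\ip{\lambda^k-\lambda^{k'}}{\bar p^k-\bar p^{k'}}^{1/2}.
\]
Thus $\ip{\lambda^k-\lambda^{k'}}{\bar p^k-\bar p^{k'}}-(h_k-h_{k'})^2\geq0$,
as required.

\paragraph{A path pair and an average pair.}
Let $i\geq1$, $n\geq4$ and $k\in J_n$. We must show that
$T:=\ip{s^i-\lambda^k}{p^i-\bar p^k}\geq h_k^2$. By Lemma~\ref{lem:sizes}, it
suffices to prove
\begin{equation}
\label{eq:slack}
    T\geq2^{-7}\ell_n^2/k .
\end{equation}
Write $\Delta_m:=(p^i-\bar p^k)[m]$. If $i\leq S_{n-2}$, then by
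\eqref{eq:sums} each coordinate of the second sum in \eqref{eq:difference} is
at most $\ell_{n-2}S_{n-2}/k\leq2^{-9}\ell_{n-1}$, while the first sum includes
all of $J_{n-1}$. Therefore
\begin{equation}
\label{eq:early}
    \Delta_{n-1}\geq\frac{\ell_{n-1}}4,\qquad
    \Delta_{n-2},\Delta_n\geq-2^{-9}\ell_{n-1}
    \qquad(i\leq S_{n-2}).
\end{equation}
If $i>S_{n-3}$, the steps in direction $e_n$ in the first sum all belong to
$J_n$, so $\Delta_n\leq kr_n$. Since $\gamma_kkr_n=2^{-7}\ell_n^2/k$, we get
\begin{equation}
\label{eq:T0}
    T\geq T_0-2^{-7}\frac{\ell_n^2}{k},\qquad
    T_0:=\sum_{m=n-2}^n\bigl(\ip{s^i}{e_m}-r_m\bigr)\Delta_m
    \qquad(i>S_{n-3}).
\end{equation}

\emph{Case 1: $i\leq S_{n-3}$.} Let $r:=\norm{s^i}\geq r_{n-3}$. By
Lemma~\ref{lem:sizes}, each number $\ip{s^i-\lambda^k}{e_m}$ lies in
$[r/4,r]$. From \eqref{eq:pairing}, \eqref{eq:early} and
$k\geq2^{10}S_{n-2}$,
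\[
    T\geq(2^{-4}-2^{-8})\,r\ell_{n-1}\geq2^{-5}r_{n-2}\ell_{n-1}
    \geq\frac{2^5\ell_{n-2}\ell_{n-1}}{k}\geq\frac{4\ell_n^2}{k}.
\]

\emph{Case 2: $i\in J_{n-2}$.} In $T_0$, the coefficient of $\Delta_{n-2}$ is
zero and the other two coefficients lie in $[r_{n-2}/4,r_{n-2}]$. The
computation of Case~1 with $r=r_{n-2}$ gives $T_0\geq4\ell_n^2/k$.

\emph{Case 3: $i>S_{n-2}$.} The first sum in \eqref{eq:difference} has no step
in direction $e_{n-2}$, so $\Delta_{n-2}\leq-\ell_{n-2}S_{n-2}/(3k)$ by
\eqref{eq:sums}. As $\norm{s^i}\leq2^{-9}r_{n-2}$, the term $m=n-2$ of $T_0$ is
at least $(1-2^{-9})\ell_{n-2}^2/(3k)$.

For $m\in\{n-1,n\}$, the $m$th term vanishes if $i\in J_m$, and it is a
product of two nonpositive factors if $i>S_m$. The only remaining possibility
is $m=n$ and $i\in J_{n-1}$. Then the coefficient lies in $[0,r_{n-1}]$, and
$\Delta_n\geq-\ell_{n-2}S_{n-2}/k$ by \eqref{eq:sums}. This term is thus at
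least $-2^{-9}\ell_{n-2}^2/k$. Altogether,
\[
    T_0\geq\frac{\ell_{n-2}^2}{4k}\geq2^{-6}\frac{\ell_n^2}{k}.
\]
In view of \eqref{eq:T0}, inequality \eqref{eq:slack} holds in all three cases.
\end{proof}

\paragraph{The convex problem.}
Let $\theta:=1-1/\tau\geq0$. For $(v,s)\in\mathcal M$, define
\[
    Z(v,s):=\bigl(v,\,s/\sqrt\tau\bigr),\qquad
    \Xi(v,s):=\bigl(s,\,\sqrt\tau(v+\theta s)\bigr),\qquad
    G(v,s):=\ip vs+\frac\theta2\norm s^2 .
\]
On $\R^8=\R^4\times\R^4$, let $f$ be the indicator function of
$U:=\R^4\times\{0\}$, and let
\[
    g(z):=\sigma\sup_{(v,s)\in\mathcal M}
    \bigl\{G(v,s)+\ip{\Xi(v,s)}{z-Z(v,s)}\bigr\}.
\]
Since $\mathcal M$ is bounded, $g$ is finite, convex and Lipschitz. For
$\sigma=\tau=1$, it is the function that Fitzpatrick \cite{F88} associates
with the monotone set $\mathcal M$. Our instance is
\begin{equation}
\label{eq:hard}
    \mathcal P_\ell:\qquad
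    \min_{y,z\in\R^8}\left\{f(y)+g(z)\;\middle|\;y-z=0\right\}.
\end{equation}
For $(v,s),(v',s')\in\mathcal M$, expansion and Lemma~\ref{lem:monotone} give
\[
    G(v',s')-G(v,s)-\ip{\Xi(v,s)}{Z(v',s')-Z(v,s)}
    =\ip{v'-v}{s'-s}+\frac\theta2\norm{s'-s}^2\geq0 .
\]
So the supremum defining $g(Z(v',s'))$ is attained at $(v',s')$, and
$\sigma\Xi(v',s')\in\partial g(Z(v',s'))$. In particular,
$0\in\partial g(0)$, so $w^\star:=0$ is a KKT point. Moreover,
$Z(v,s)+\Xi(v,s)=(v+s,\sqrt\tau(v+s))$, and hence
\begin{equation}
\label{eq:prox}
    \prox_{g/\sigma}\bigl(v+s,\sqrt\tau(v+s)\bigr)=\bigl(v,s/\sqrt\tau\bigr)
    \qquad\text{for all }(v,s)\in\mathcal M .
\end{equation}

\subsection{The ADMM iterates}

Identify $\R^3$ with $\R^3\times\{0\}\subset\R^4$, and denote the two halves of
a vector in $\R^8$ by the subscripts $1$ and $2$. With $B_1=I$, $B_2=-I$ and
$c=0$, the iteration \eqref{eq:admm} reads
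\[
    y^k=\bigl(z_1^{k-1}-x_1^{k-1}/\sigma,\,0\bigr),\qquad
    z^k=\prox_{g/\sigma}\bigl(z_1^{k-1},\,x_2^{k-1}/\sigma\bigr),\qquad
    x^k=x^{k-1}+\tau\sigma(y^k-z^k).
\]
We start it at
\begin{equation}
\label{eq:start}
    y^0=0,\qquad z^0=(p^0,0),\qquad x^0=(0,\sigma\sqrt\tau\,p^0),
\end{equation}
so that $R_0\leq(1+2\sigma^2)^{1/2}\sum_n\ell_n$. Since $p^{k-1}=p^k+s^k$,
applying \eqref{eq:prox} to the path pairs shows by induction that
\begin{equation}
\label{eq:iterates}
    z^k=\bigl(p^k,s^k/\sqrt\tau\bigr),\qquad
    x_2^k=\sigma\sqrt\tau\,p^k,\qquad
    x_1^k=(1-\tau)x_1^{k-1}+\tau\sigma s^k
    \qquad(k\geq1).
\end{equation}
In particular, the iterates are bounded, and their averages satisfy
\begin{equation}
\label{eq:averages}
    y_a^k\in U,\qquad z_{a,1}^k=\bar p^k,\qquad
    x_{a,2}^k=\sigma\sqrt\tau\,\bar p^k .
\end{equation}

\subsection{Complexity lower bound}

\begin{theorem}
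\label{thm:lower}
Let $\sigma>0$ and $\tau\in[1,(1+\sqrt5)/2)$. There is a constant $C$,
depending only on $\sigma$, with the following property. For every nonnegative
sequence $\rho$ with $0<\norm{\rho}_*<\infty$, there is an instance
$\mathcal P_\ell$ in $\R^8$ on which ADMM, started at \eqref{eq:start},
satisfies
\[
    R_0\leq C\norm{\rho}_*
    \qquad\text{and}\qquad
    \norm{\mathcal R(w_a^k)}\geq\rho_k\quad\text{for all }k\geq1 .
\]
\end{theorem}

\begin{proof}
We first show that, for every sequence satisfying \eqref{eq:ell},
\begin{equation}
\label{eq:phase-bound}
    \norm{\mathcal R(w_a^k)}\geq c_0\frac{\ell_n}{\sqrt k}\quad(k\in J_n),
    \qquad
    c_0:=\min\Bigl\{\frac{2^{-11}}{6+4/\sigma},\ \frac1{16S_3}\Bigr\}.
\end{equation}
Fix $k\in J_n$ and put $\delta:=\norm{\mathcal R(w_a^k)}$. Since
$y_a^k\in U$, the first and third components of \eqref{eq:residual} give
\begin{equation}
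\label{eq:small-parts}
    \norm{x_{a,1}^k}\leq\delta,\qquad\norm{z_{a,2}^k}\leq\delta .
\end{equation}

\paragraph{The first three phases.}
If $n\leq3$, then $\ip{s^i}{e_1}\geq r_3/2$ for all $i\leq k$. By
\eqref{eq:iterates} and \eqref{eq:small-parts},
$\delta\geq r_3/(2\sqrt\tau)\geq\ell_n/(16S_3)$.

\paragraph{The remaining phases.}
Let $n\geq4$, and put
\[
    \hat z:=\prox_g(z_a^k+x_a^k),\qquad E:=z_a^k-\hat z .
\]
The vector $E$ is the second component of the residual, so
$\norm E\leq\delta$. Since $x_a^k+E\in\partial g(\hat z)$, we have
\[
    \hat z=\prox_{g/\sigma}(\hat q),\qquad
    \hat q:=z_a^k+x_a^k/\sigma+(1/\sigma-1)E .
\]
By \eqref{eq:averages} and \eqref{eq:small-parts},
$\norm{\hat q-(\bar p^k,\sqrt\tau\,\bar p^k)}\leq(2+2/\sigma)\delta$.

Now let $q:=(\bar p^k+\lambda^k,\sqrt\tau(\bar p^k+\lambda^k))$. Applying
\eqref{eq:prox} to the $k$th average pair shows that the fourth coordinate of
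$\prox_{g/\sigma}(q)$ is $-h_k$. The fourth coordinate of $z_a^k$ is zero, so
that of $\hat z$ has absolute value at most $\delta$. Nonexpansiveness of the
proximal mapping and Lemma~\ref{lem:sizes} yield
\[
    h_k-\delta\leq\norm{\hat q-q}
    \leq(2+2/\sigma)\delta+\sqrt{1+\tau}\,\norm{\lambda^k}
    \leq(2+2/\sigma)\delta+\frac{h_k}2 .
\]
Thus $\delta\geq h_k/(6+4/\sigma)$, and the lower bound on $h_k$ in
Lemma~\ref{lem:sizes} gives \eqref{eq:phase-bound}.

\paragraph{Choice of $\ell$.}
Define
\[
    a_n:=\frac1{c_0}\max_{k\in J_n}\sqrt k\,\rho_k,\qquad
    \ell_n:=\sum_{m\geq1}2^{-|n-m|}a_m .
\]
Since $S_{n+4}\geq S_n^2$, each block $I_j$ contains at most four of the
numbers $S_n$, and so it meets at most five phases. Consequently,
\[
    \sum_n\ell_n\leq3\sum_na_n\leq\frac{15}{c_0}\norm{\rho}_* .
\]
This proves the bound on $R_0$. The sequence $(\ell_n)$ is positive, satisfies
\eqref{eq:ell}, and dominates $(a_n)$. Hence \eqref{eq:phase-bound} gives
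$\norm{\mathcal R(w_a^k)}\geq\rho_k$ for every $k$.
\end{proof}

\begin{remark}[Comparison with the finite-horizon bound]
For $K\geq2$, take $\rho_k=k^{-1/2}$ when $K\leq k\leq K^2$ and $\rho_k=0$
otherwise. Then $\norm\rho_*\leq2$, so one instance satisfies
$\norm{\mathcal R(w_a^k)}\geq R_0/(2C\sqrt k)$ on the whole range
$K\leq k\leq K^2$. We have not optimized $C$, and at a single horizon the
constant in \eqref{eq:known} is much better. In \cite{CSYZZ26} the update cycle
is shifted, so that the triples $(y^{k+1},z^k,x^k)$ are averaged.
Theorem~\ref{thm:lower} also holds in that convention, because its proof uses
no property of $y_a^k$ other than $y_a^k\in U$.
\end{remark}

\section{Sharpness of the lower bound}

\subsection{A matching upper bound}

We return to the general problem \eqref{eq:model} and show that the hypothesis
$\norm\rho_*<\infty$ in Theorem~\ref{thm:lower} is necessary.

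\begin{theorem}
\label{thm:upper}
Let $\sigma>0$ and $\tau\in(0,(1+\sqrt5)/2)$. Let $(w^k)$ satisfy
\eqref{eq:admm}, and suppose that
$D:=\sup_{k\geq0}\norm{w^k-w^\star}<\infty$. Then
\[
    \sum_{n\geq0}\ \max_{k\in I_n}\sqrt k\,\norm{\mathcal R(w_a^k)}\leq CD,
\]
where $C$ depends only on $\sigma$, $\tau$, $\norm{B_1}$, $\norm{B_2}$ and
$\dim\mathcal X$. The condition $D<\infty$ holds automatically if $B_1$ and
$B_2$ are injective.
\end{theorem}

The idea is that a much later iterate can play the role of a KKT point for the
earlier ones. As a result, the iterates sampled at doubly exponential times
are almost self-contracted. Bounded self-contracted curves in finite dimension
have finite length \cite{MP91,DDDL15}. The next lemma adapts the argument of
those papers to allow errors.

\begin{lemma}
\label{lem:length}
Let $(P_n)_{n\geq0}$ be a sequence in $\R^d$ of diameter $H<\infty$, and let
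$\eta_n\geq0$. Suppose that
\[
    \norm{P_m-P_{m'}}^2\leq\norm{P_n-P_{m'}}^2+\eta_n^2
    \qquad\text{whenever }n<m<m' .
\]
Then $\sum_n\norm{P_{n+1}-P_n}\leq C_dH+4\sum_n\eta_n$, where $C_d$ depends
only on $d$.
\end{lemma}

\begin{proof}
Let $\mu:=(d+1)^{-1/2}$, let $\Theta$ be a finite $(\mu/2)$-net of the unit
sphere, and set
\[
    W_n:=\sum_{\vartheta\in\Theta}\ \inf_{m\geq n}\ip{\vartheta}{P_m}.
\]
Each summand is nondecreasing in $n$ and increases by at most $H$ in total.

Fix $n$ with $l:=\norm{P_{n+1}-P_n}>4\eta_n$. For $m>n$, the triangle
inequality and the hypothesis give $l\leq2\norm{P_m-P_n}+\eta_n$. Hence
$\norm{P_m-P_n}\geq l/4>\eta_n$. For $n<m<m'$, the hypothesis then gives
\[
    2\ip{P_m-P_n}{P_{m'}-P_n}\geq\norm{P_m-P_n}^2-\eta_n^2\geq0 .
\]
So the unit vectors $q_m:=(P_m-P_n)/\norm{P_m-P_n}$, $m>n$, have nonnegative
pairwise inner products. By Carath\'eodory's theorem, every point of their
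convex hull is a convex combination of at most $d+1$ of them, and therefore has
norm at least $\mu$. Normalizing the point of least norm in the closed convex
hull gives a unit vector whose inner product with every $q_m$ is at least
$\mu$. Thus some $\vartheta\in\Theta$ satisfies
$\ip{\vartheta}{P_m-P_n}\geq\mu l/8$ for all $m>n$, and
$W_{n+1}-W_n\geq\mu l/8$. Summing over these $n$ proves the lemma with
$C_d=8|\Theta|/\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The letter $C$ denotes constants with the dependence stated in the theorem.
For $k\geq1$, put
\[
    \pi^k:=B_1y^k+B_2z^k-c,\qquad
    d^k:=B_2(z^k-z^{k-1}),\qquad
    \delta_k:=\bigl(\norm{\pi^k}^2+\norm{d^k}^2\bigr)^{1/2}.
\]
The optimality conditions of the two subproblems are
\begin{equation}
\label{eq:optimality}
\begin{gathered}
    -B_1^*\xi^k\in\partial f(y^k),\qquad -B_2^*\zeta^k\in\partial g(z^k),\\
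    \zeta^k:=x^k+\sigma(1-\tau)\pi^k,\qquad \xi^k:=\zeta^k-\sigma d^k .
\end{gathered}
\end{equation}
For arbitrary $(z,x)$, define
\[
    u(z,x):=\bigl((\tau\sigma)^{-1/2}x,\ \sigma^{1/2}B_2z\bigr),\qquad
    Q_i(z,x):=-\ip{\xi^i-x}{\pi^i}-\sigma\ip{d^i}{B_2(z^i-z)},
\]
and let $u^k:=u(z^k,x^k)\in\mathcal X\times\mathcal X$. For every $(y,z,x)$,
\begin{equation}
\label{eq:Q}
    -\ip{\xi^i-x}{B_1(y^i-y)}-\ip{\zeta^i-x}{B_2(z^i-z)}
    =Q_i(z,x)+\ip{\xi^i-x}{B_1y+B_2z-c}.
\end{equation}

\paragraph{The energy inequality.}
We recall the classical estimate \cite{FG83}, written for an arbitrary
reference point $u=u(z,x)$. Expanding the squares gives
\[
    \norm{u^{i-1}-u}^2-\norm{u^i-u}^2
    =2Q_i(z,x)+\sigma\bigl[(2-\tau)\norm{\pi^i}^2+\norm{d^i}^2-2\ip{d^i}{\pi^i}\bigr].
\]
For $i\geq2$, monotonicity of $\partial g$ gives
$\ip{\zeta^i-\zeta^{i-1}}{d^i}\leq0$, where
$\zeta^i-\zeta^{i-1}=\sigma(\pi^i-(1-\tau)\pi^{i-1})$. The restriction on
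$\tau$ implies $(1-\tau)^2<2-\tau$. We may thus choose $\alpha\in(0,1)$ with
$\beta:=(1-\tau)^2/\alpha<2-\tau$, and then
\[
    2\ip{d^i}{\pi^i}\leq2(1-\tau)\ip{d^i}{\pi^{i-1}}
    \leq\alpha\norm{d^i}^2+\beta\norm{\pi^{i-1}}^2 .
\]
With $\nu:=\sigma\min\{2-\tau-\beta,1-\alpha\}>0$, summation yields, for
$1\leq t\leq k$,
\begin{equation}
\label{eq:energy}
    \norm{u^k-u}^2+\sum_{i=t+1}^k\bigl(2Q_i(z,x)+\nu\delta_i^2\bigr)
    \leq\norm{u^t-u}^2+2\sigma\delta_t^2 .
\end{equation}
By \eqref{eq:optimality}, \eqref{eq:Q} and monotonicity,
$Q_i(z^\star,x^\star)\geq0$. Hence $x^k$, $B_2z^k$, $\pi^k$ and $B_1y^k$ are
always bounded, which proves the last assertion of the theorem. We also obtain
\begin{equation}
\label{eq:square-sum}
    \sum_{i\geq1}\delta_i^2\leq CD^2 .
\end{equation}

\paragraph{A local bound for the ergodic residual.}
Let $1\leq t\leq k/2$, and let a tilde denote the average over the indices
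$t+1,\ldots,k$. The sums of $\pi^i$ and of $d^i$ telescope, so
\begin{equation}
\label{eq:telescope}
    \norm{\tilde\pi}+\norm{\tilde\xi-\tilde x}+\norm{\tilde\zeta-\tilde x}
    \leq CD/k .
\end{equation}
We follow the averaging argument of \cite{MS13}. Put
\[
    E_f:=\tilde y-\prox_f(\tilde y-B_1^*\tilde\xi),\qquad
    E_g:=\tilde z-\prox_g(\tilde z-B_2^*\tilde\zeta).
\]
Then $E_f-B_1^*\tilde\xi\in\partial f(\tilde y-E_f)$. Compare this inclusion
with \eqref{eq:optimality} by monotonicity and average over $i$. The result is
\[
    \norm{E_f}^2\leq-\frac1{k-t}\sum_{i=t+1}^k
    \ip{\xi^i-\tilde\xi}{B_1(y^i-\tilde y)} .
\]
The same bound holds for $E_g$ with $\zeta,B_2,z$ in place of $\xi,B_1,y$. In
that bound $\tilde\zeta$ can be replaced by $\tilde\xi$ on the right, because
the vectors $z^i-\tilde z$ sum to zero. Now add the two bounds and use
\eqref{eq:Q} at $(\tilde y,\tilde z,\tilde\xi)$. Its last term sums to zero, so
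\eqref{eq:energy} gives
\[
    2(k-t)\bigl(\norm{E_f}^2+\norm{E_g}^2\bigr)
    \leq\sum_{i=t+1}^k2Q_i(\tilde z,\tilde\xi)
    \leq\norm{u^t-u(\tilde z,\tilde\xi)}^2+2\sigma\delta_t^2 .
\]
By \eqref{eq:telescope},
$\norm{\mathcal R(\tilde w)}\leq\norm{E_f}+\norm{E_g}+CD/k$ and
$\norm{u(\tilde z,\tilde\xi)-\tilde u}\leq CD/k$. Finally, $\mathcal R$ is
$C$-Lipschitz and $\norm{w_a^k-\tilde w}\leq2Dt/k$. We conclude that
\begin{equation}
\label{eq:local}
    \sqrt k\,\norm{\mathcal R(w_a^k)}
    \leq C\Bigl(\max_{t<i\leq k}\norm{u^i-u^t}+\delta_t+\frac{Dt}{\sqrt k}\Bigr)
    \qquad(1\leq t\leq k/2).
\end{equation}

\paragraph{Later iterates as reference points.}
For $i,j\geq1$, monotonicity and \eqref{eq:optimality} give
\[
    -\ip{\xi^i-\xi^j}{B_1(y^i-y^j)}-\ip{\zeta^i-\zeta^j}{B_2(z^i-z^j)}\geq0 .
\]
The vectors $\xi^j-x^j$, $\zeta^j-x^j$ and $\pi^j$ have norm at most
$C\delta_j$. So \eqref{eq:Q} at $w^j$ implies $Q_i(z^j,x^j)\geq-CD\delta_j$,
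and \eqref{eq:energy} yields
\begin{equation}
\label{eq:quasi}
    \norm{u^k-u^j}^2\leq\norm{u^t-u^j}^2+2\sigma\delta_t^2+CDk\delta_j
    \qquad(1\leq t\leq k,\ j\geq1).
\end{equation}
Let $M_n:=2^{4^n}$ for $n\geq0$, so that $M_{n+1}=M_n^4$. By
\eqref{eq:square-sum}, there are integers $t_n\in(M_n/2,M_n]$ with
$\delta_{t_n}\leq CDM_n^{-1/2}$. Put $P_n:=u^{t_n}$. If $n<m<m'$, then
$M_m\delta_{t_{m'}}\leq CD/M_m$. Thus \eqref{eq:quasi} gives
\begin{equation}
\label{eq:sampled}
    \norm{u^i-P_{m'}}^2\leq\norm{P_n-P_{m'}}^2+\frac{CD^2}{M_n}
    \qquad(n<m<m',\ \ t_n\leq i\leq M_m).
\end{equation}
Taking $i=t_m$ shows that Lemma~\ref{lem:length} applies with
$\eta_n=CDM_n^{-1/2}$. Hence
\begin{equation}
\label{eq:finite-length}
    \sum_{n\geq0}\norm{P_{n+1}-P_n}\leq CD .
\end{equation}

\paragraph{Summation over the blocks.}
Let $M_{n+1}\leq k<M_{n+2}$, that is, $k\in I_{2n+2}\cup I_{2n+3}$. By
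\eqref{eq:sampled} with $m=n+2$ and $m'=n+3$,
\[
    \max_{t_n<i\leq k}\norm{u^i-P_n}\leq2\norm{P_n-P_{n+3}}+CDM_n^{-1/2}.
\]
Apply \eqref{eq:local} with $t=t_n$. Since $t_n/\sqrt k\leq1/M_n$, we get
\[
    \sqrt k\,\norm{\mathcal R(w_a^k)}
    \leq C\bigl(\norm{P_n-P_{n+3}}+DM_n^{-1/2}\bigr).
\]
By \eqref{eq:finite-length}, the right-hand sides sum to at most $CD$. The
blocks $I_0$ and $I_1$ contribute at most $CD$, because $\mathcal R$ is
Lipschitz and $\mathcal R(w^\star)=0$.
\end{proof}

\subsection{The attainable rates}

Given $\sigma$ and $\tau$, call a nonnegative sequence $\rho$
\emph{attainable} if some instance of \eqref{eq:model} has a bounded ADMM
sequence with $\norm{\mathcal R(w_a^k)}\geq\rho_k$ for all $k\geq1$.

\begin{corollary}
\label{cor:rates}
Let $\sigma>0$ and $\tau\in[1,(1+\sqrt5)/2)$. A sequence $\rho$ is attainable
if and only if $\norm\rho_*<\infty$, and it is then attainable on a consensus
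problem in $\R^8$. In particular:
\begin{enumerate}
\item[(a)] For nonincreasing $b_k\geq0$, the sequence $b_k/\sqrt k$ is
attainable if and only if $\sum_{k\geq2}b_k/(k\log k)<\infty$.
\item[(b)] For $\alpha\geq0$, the sequence
$k^{-1/2}(\log\log(k+2))^{-\alpha}$ is attainable if and only if $\alpha>1$.
\item[(c)] Every bounded ADMM sequence satisfies
$\norm{\mathcal R(w_a^k)}=o(k^{-1/2})$. For every positive sequence $b_k\to0$,
some fixed consensus problem satisfies
$\norm{\mathcal R(w_a^k)}\geq b_k/\sqrt k$ for infinitely many $k$.
\end{enumerate}
\end{corollary}

\begin{proof}
The equivalence follows from Theorems~\ref{thm:lower} and~\ref{thm:upper}. In
(a), $\norm\rho_*=b_1+\sum_{n\geq1}b_{2^{2^n}}$. Since $b_k$ is nonincreasing
and $\sum_{k\in I_n}1/(k\log k)\to\log2$, this series converges exactly when
the stated one does. Part (b) is a special case of (a). The first claim in (c)
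holds because the terms of a convergent series tend to zero. For the second,
choose an infinite set $N$ of indices with $\sum_{k\in N}b_k<\infty$, and let
$\rho_k=b_k/\sqrt k$ on $N$ and $\rho_k=0$ elsewhere.
\end{proof}

\begin{remark}[The last iterate]
Theorem~\ref{thm:lower} would be false with $w^k$ in place of $w_a^k$. Indeed,
\eqref{eq:optimality} gives $\norm{\mathcal R(w^k)}\leq C\delta_k$, which is
square summable by \eqref{eq:square-sum}, whereas the sequences in
Corollary~\ref{cor:rates}(b) are not. On $\mathcal P_\ell$ the contrast is
larger. There $\norm{s^k}\leq\ell_n/k$ for $k\in J_n$, so \eqref{eq:iterates}
and $|1-\tau|<1$ give $\delta_k=o(k^{-1})$. Thus
$\norm{\mathcal R(w^k)}=o(k^{-1})$, and the slow rate is caused by the
averaging itself.
\end{remark}

\begin{remark}[The dimension]
The constant in Theorem~\ref{thm:upper} must depend on $\dim\mathcal X$. For
each $n<m$, apply Theorem~\ref{thm:lower} with $\rho_k=k^{-1/2}$ on $I_n$ and
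$\rho_k=0$ elsewhere. The product of these $m$ instances has $D=O(\sqrt m)$ by
\eqref{eq:iterates}, while the sum in Theorem~\ref{thm:upper} is at least $m$.
\end{remark}

\subsection{An explicit planar example}

The instance $\mathcal P_\ell$ depends on $\sigma$ and $\tau$, and it requires
$\tau\geq1$. If an arbitrarily small loss in the exponent is allowed, one
elementary problem works for all parameters.

\begin{proposition}
\label{prop:planar}
Let $m\geq3$ be an integer. Consider the consensus problem in $\R^2$ with
\[
    f=0,\qquad g(t,v)=\max\{t^{2m},v^2\},
\]
and let $z^0=(1,1)$ and $y^0=x^0=0$. For every $\sigma>0$ and
$\tau\in(0,(1+\sqrt5)/2)$,
\[
    \liminf_{k\to\infty}\ k^{\frac12+\frac1{2m-2}}\,\norm{\mathcal R(w_a^k)}>0 .
\]
\end{proposition}

\begin{proof}
Since $f=0$, we have $y^k=z^{k-1}-x^{k-1}/\sigma$, and so
$z^k=\prox_{g/\sigma}(z^{k-1})$ for every $\tau$. Let $t_0=1$. Given
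$t_{k-1}>0$, the intermediate value theorem provides $t_k\in(0,t_{k-1})$ with
\begin{equation}
\label{eq:planar}
    \frac{\sigma(t_{k-1}-t_k)}{2mt_k^{2m-1}}
    +\frac{\sigma(t_{k-1}^m-t_k^m)}{2t_k^m}=1 .
\end{equation}
Then $\sigma(t_{k-1}-t_k,\,t_{k-1}^m-t_k^m)$ is a convex combination of the
gradients of the two pieces of $g$ at $(t_k,t_k^m)$, where both are active.
Hence $z^k=(t_k,t_k^m)$ for all $k$.

By \eqref{eq:planar}, the decreasing sequence $t_k$ cannot have a positive
limit. The first fraction is at most one, so $t_{k-1}/t_k\to1$. The second
fraction therefore tends to zero and the first tends to one. It follows that
\[
    t_k^{2-2m}-t_{k-1}^{2-2m}\to2m(2m-2)/\sigma .
\]
So $t_k\sim Ak^{-\alpha}$ for some $A>0$, where $\alpha:=1/(2m-2)$ and
$m\alpha=\frac12+\alpha<1$. Writing $z_a^k=(\bar t_k,\bar v_k)$, we obtain
\[
    \bar t_k\sim\frac{t_k}{1-\alpha},\qquad
    \bar v_k\sim\frac{t_k^m}{1-m\alpha},\qquad
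    \frac{\bar t_k^{\,m}}{\bar v_k}\to\frac{1-m\alpha}{(1-\alpha)^m}<1 .
\]
Also $\bar v_k=o(\bar t_k)$. Thus there is $\varepsilon\in(0,1/2)$ such that,
for large $k$, all points $(t,v)$ within distance $\varepsilon\bar v_k$ of
$z_a^k$ satisfy $v>|t|^m$. At these points $g$ is differentiable and
$\norm{\nabla g}=2v\geq\bar v_k$. Since
$z_a^k-\prox_g(z_a^k)\in\partial g(\prox_g(z_a^k))$, the point $\prox_g(z_a^k)$
cannot be one of them. The first component of $\mathcal R(w_a^k)$ is $x_a^k$,
and so
\[
    \varepsilon\bar v_k\leq\norm{z_a^k-\prox_g(z_a^k)}
    \leq\norm{z_a^k-\prox_g(z_a^k+x_a^k)}+\norm{x_a^k}
    \leq\sqrt2\,\norm{\mathcal R(w_a^k)} . \qedhere
\]
\end{proof}

\section{Conclusion}
The ergodic KKT residual of ADMM fails to be $O(k^{-1})$ even on a fixed
finite-dimensional problem. For step lengths in $[1,(1+\sqrt5)/2)$, the lower
bounds that can hold at all iterations of a bounded ADMM sequence are exactly
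the sequences of finite norm \eqref{eq:star}, and all of them occur in $\R^8$.
The rate $k^{-1/2}$ itself is never attained on a fixed problem, but it is
approached up to the factor $(\log\log k)^{\alpha}$ for every $\alpha>1$. For
$\tau<1$, Theorem~\ref{thm:upper} and Proposition~\ref{prop:planar} show that
the critical exponent is still $1/2$. We have not determined the exact
criterion in that range, nor the least dimension in which
Theorem~\ref{thm:lower} holds.

\begin{thebibliography}{99}

\bibitem{BT26}
H.~H. Bauschke and T.~T. Tung.
Ces\`aro means of firmly nonexpansive iterates need not converge strongly.
arXiv:2605.25491, 2026.

\bibitem{CSYZZ26}
K.~Chen, D.~Sun, Y.~Yuan, G.~Zhang, and X.~Zhao.
ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound.
arXiv:2608.16610, 2026.

\bibitem{CLST16}
Y.~Cui, X.~Li, D.~Sun, and K.-C. Toh.
On the convergence properties of a majorized alternating direction method of
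multipliers for linearly constrained convex optimization problems with coupled
objective functions.
\emph{J. Optim. Theory Appl.}, 169:1013--1041, 2016.

\bibitem{DDDL15}
A.~Daniilidis, G.~David, E.~Durand-Cartagena, and A.~Lemenant.
Rectifiability of self-contracted curves in the Euclidean space and
applications.
\emph{J. Geom. Anal.}, 25:1211--1239, 2015.

\bibitem{DY16}
D.~Davis and W.~Yin.
Convergence rate analysis of several splitting schemes.
In \emph{Splitting Methods in Communication, Imaging, Science, and
Engineering}, pages 115--163. Springer, 2016.

\bibitem{F88}
S.~Fitzpatrick.
Representing monotone operators by convex functions.
\emph{Proc. Centre Math. Anal. Austral. Nat. Univ.}, 20:59--65, 1988.

\bibitem{FG83}
M.~Fortin and R.~Glowinski.
\emph{Augmented Lagrangian Methods: Applications to the Numerical Solution of
Boundary-Value Problems}. North-Holland, 1983.

\bibitem{GM76}
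D.~Gabay and B.~Mercier.
A dual algorithm for the solution of nonlinear variational problems via finite
element approximation.
\emph{Comput. Math. Appl.}, 2:17--40, 1976.

\bibitem{GM75}
R.~Glowinski and A.~Marroco.
Sur l'approximation, par \'el\'ements finis d'ordre un, et la r\'esolution, par
p\'enalisation-dualit\'e, d'une classe de probl\`emes de Dirichlet non
lin\'eaires.
\emph{RAIRO Anal. Num\'er.}, 9:41--76, 1975.

\bibitem{LG24}
A.~Luner and B.~Grimmer.
On averaging and extrapolation for gradient descent.
arXiv:2402.12493, 2024.

\bibitem{MP91}
P.~Manselli and C.~Pucci.
Maximum length of steepest descent curves for quasi-convex functions.
\emph{Geom. Dedicata}, 38:211--227, 1991.

\bibitem{MS13}
R.~D.~C. Monteiro and B.~F. Svaiter.
Iteration-complexity of block-decomposition algorithms and the alternating
direction method of multipliers.
\emph{SIAM J. Optim.}, 23:475--507, 2013.

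\end{thebibliography}

\end{document}
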